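\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}

\title{Effective rank, the parallelogram law, and the risk of\\
principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares can predict very badly when the number of features is close to the
number of samples. Huang, Hogg, and Villar showed that a preliminary projection
onto the leading empirical principal components (PCA-OLS) can prevent this. Their
bias and variance bounds depend on the effective rank of the population covariance
in place of its dimension. The difficult step is the Koltchinskii--Lounici
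inequality for sample covariances, which they quote. We give a short proof of their
theorem that includes this step and yields an explicit constant. By the
parallelogram law, if the sample covariance is far off in a direction $v$, then for
at least half of all Gaussian vectors $g$ it is also off at one of the points
$g-v$, $g$, $g+v$. This reduces the theorem to the tail of a single chi-square
variable. The proof uses no nets, chaining, Gaussian comparison, entropy, or
estimates of high moments.
\end{abstract}

\section{Dimensionality reduction and concentration in regression}

The risk of ordinary least squares (OLS) can diverge as the number of features $p$
approaches the number of samples $n$, and then fall again for $p>n$
\cite{belkin,hastie}. The peak comes from inverting small eigenvalues of the
empirical covariance. PCA-OLS, or principal component regression, inverts only the
$k$ largest ones. The main theorem of Huang, Hogg, and Villar
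\cite[Theorem~1]{hhv} bounds its bias and variance from both sides, for any
regression vector and with no spectral gap assumption. Later work gives finer
finite-sample bounds \cite{hucker,kim} and exact asymptotics \cite{green}.

The proof in \cite{hhv} has two parts. Linear algebra controls the risk by the
operator norm distance between the empirical and population covariances. A theorem
of Koltchinskii and Lounici \cite{kl} then bounds that distance by means of the
effective rank. Nearly all the difficulty is in the second part. The usual net
argument gives a bound in terms of $p$, which is useless here once $p\ge n$. The
original dimension-free proof uses generic chaining, and simpler ones have since
been found, notably by van Handel \cite{vh}, Zhivotovskiy \cite{zhi}, and Bahmani
\cite{bahmani}.

In a fixed direction, however, the relative error of the empirical covariance is
just a centered and rescaled chi-square variable. This suggests two questions. Is
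the tail of that variable, at one threshold, enough to prove the theorem (Q1)? How
must the constant in the theorem depend on the confidence level (Q2)?

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:contrib} describes our
answers. We state the risk bounds in Section~\ref{sec:risk} and compare our
argument with earlier ones in Section~\ref{sec:compare}. The complete proof is in
Appendix~\ref{app:main}.

\section{Principal component regression: Setup and notation}\label{sec:setup}

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,C)$ vectors in $\R^p$. Let
$y_i=x_i^\top\beta+\epsilon_i$, where the $\epsilon_i\sim\mathcal N(0,\sigma^2)$
are independent of each other and of the features. In matrix form,
$Y=X\beta+\epsilon$ with $X\in\R^{n\times p}$. Given an independent test pair
$(x_*,y_*)$ from the same model, the risk of an estimator is
\[
\mathcal R(\hat\beta\mid X)
=\mathbb E\big[(x_*^\top\hat\beta-y_*)^2\mid X\big]
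=\mathbb E\big[(\hat\beta-\beta)^\top C(\hat\beta-\beta)\mid X\big]+\sigma^2 .
\]

\paragraph{Covariances:}
The population covariance $C\ne0$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_p\ge0$ and effective rank $r=\tr(C)/\lambda_1\ge1$.
The empirical covariance $\tilde C=\frac1nX^\top X$ has eigenvalues
$\tilde\lambda_1\ge\dots\ge\tilde\lambda_p$ and orthonormal eigenvectors
$\tilde u_1,\dots,\tilde u_p$. We write $E=C-\tilde C$.

\paragraph{PCA-OLS:}
Fix $1\le k<\min\{n,p\}$. Put $\Pi=\sum_{i\le k}\tilde u_i\tilde u_i^\top$ and
$\Pi_\perp=I-\Pi$. The estimator is $\hat\beta=(X\Pi)^\dagger Y$. When
$\tilde\lambda_k>0$, this reads
\[
\hat\beta=\tfrac1n DX^\top Y,
\qquad D=\sum_{i\le k}\tilde\lambda_i^{-1}\tilde u_i\tilde u_i^\top .
\]

\section{From one direction to all directions: Our contributions}\label{sec:contrib}

Fix a tolerance $\delta$, and call $w\in\R^p$ \emph{bad} if
$|w^\top Ew|>\delta\,w^\top Cw$. Each fixed $w$ is bad with probability
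exponentially small in $n\delta^2$. So the set of bad vectors usually has tiny
Gaussian measure.

On the other hand, the value of a quadratic form at $v$ is determined by its values
at $g-v$, $g$, and $g+v$, for any $g$. A large error at one vector therefore
produces many bad vectors. Lemma~\ref{lem:three} shows that they have Gaussian
measure at least $e^{-r}/36$ as soon as $\op E>5\delta\lambda_1$. Comparing the two
estimates bounds $\op E$ and answers Q1.

This argument is our contribution; the covariance inequality that it proves is
known. Testing a matrix against an independent Gaussian vector is also the basis of
Bahmani's proof \cite{bahmani}, which is the closest earlier work. Shifting a
Gaussian measure toward the worst direction comes from the PAC-Bayesian literature
\cite{oliveira,catoni,zhi}. Recovering a polynomial at one point from its values at
random points is the self-correction idea of complexity theory \cite{bf,lipton}.

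As for Q2, the constant is absolute once a square root missing from the statement
in \cite{hhv} is restored. We also prove the statement as printed, with a constant
that depends only on the confidence level, and we show that this dependence cannot
be removed.

\section{Bias and variance of PCA-OLS}\label{sec:risk}

Suppose $\tilde\lambda_k>0$. Since $D\tilde C=\Pi$, we have
$\hat\beta-\beta=-\Pi_\perp\beta+\frac1nDX^\top\epsilon$. Given $X$, the last term
has mean zero and covariance $\frac{\sigma^2}{n}D\tilde CD=\frac{\sigma^2}{n}D$.
Hence
\begin{equation}\label{eq:decomp}
\mathcal R(\hat\beta\mid X)=\mathbb B+\mathbb V+\sigma^2,\qquad
\mathbb B=\beta^\top\Pi_\perp C\,\Pi_\perp\beta,\qquad
\mathbb V=\frac{\sigma^2}{n}\sum_{i=1}^k
\frac{\tilde u_i^\top C\tilde u_i}{\tilde\lambda_i}.
\end{equation}

\begin{theorem}[Theorem 1 of \cite{hhv}, with an explicit constant]\label{thm:main}
Let $t>0$, and let $M$ be any number such that
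\begin{equation}\label{eq:M}
80\,\lambda_1\sqrt{\frac{\max\{r,t\}}{n}}\;\le\;M\;<\;\lambda_k .
\end{equation}
With probability greater than $1-e^{-t}$, the decomposition \eqref{eq:decomp} holds
and
\begin{align}
\lambda_p\|\Pi_\perp\beta\|^2\;\le\;&\mathbb B\;\le\;
\|\beta\|^2(M+\lambda_{k+1}),\label{eq:bias}\\
\frac{\sigma^2}{n}\,\frac{k\lambda_p}{\lambda_1+M}\;\le\;&\mathbb V\;\le\;
\frac{\sigma^2}{n}\,\frac{k\lambda_1}{\lambda_k-M}.\label{eq:var}
\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\paragraph{The constant and the confidence level:}
In \cite{hhv} these conclusions are stated for unspecified constants $c$ and $t$,
under the assumption
\begin{equation}\label{eq:printed}
M=c\,\lambda_1\max\Big\{\sqrt{r/n},\;r/n,\;t/n\Big\}<\lambda_k .
\end{equation}
The inequality from which they are derived there has $\sqrt{t/n}$ in place of
$t/n$. Theorem~\ref{thm:main} covers both versions. With $\sqrt{t/n}$, condition
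\eqref{eq:M} holds for $c=80$. With $t/n$, it holds for $c=80\sqrt{\max\{1,t\}}$,
because $r\ge1$.

No single $c$ works in \eqref{eq:printed} for all $t$. Take $C=I_2$, $k=1$, and
$\sigma>0$, and fix $c$ and $t$. For large $n$ we have $M=c\sqrt{2/n}$, and the
lower bound in \eqref{eq:var} says that $\tilde\lambda_1\le1+c\sqrt{2/n}$. But
$\tilde\lambda_1\ge\tilde C_{11}$, which is distributed as $\chi_n^2/n$. By the
central limit theorem, the bound fails with probability at least $1-\Phi(c)-o(1)$,
where $\Phi$ is the standard normal distribution function. This exceeds $e^{-t}$ if
$t$ was chosen large enough.

\paragraph{Refinements without spectral gaps:}
Two further results in \cite{hhv} refine the bounds under spectral gap assumptions.
They play no part in Theorem~\ref{thm:main}, but \eqref{eq:decomp} gives
counterparts that need no gap.

\begin{prop}\label{prop:extra}
Fix $X$ with $\op E<\lambda_k$. Then
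\begin{equation}\label{eq:sharp}
\Big|\mathbb V-\frac{\sigma^2k}{n}\Big|
\le\frac{\sigma^2}{n}\sum_{i=1}^k\frac{\op E}{\lambda_i-\op E}.
\end{equation}
If $\beta$ is random with $\mathbb E_\beta[\beta\beta^\top]=I$, then also
$\mathbb E_\beta[\mathbb B]\ge\sum_{i>k}\lambda_i$. This last bound holds for every
$X$.
\end{prop}

The proof is in Appendix~\ref{app:extra}. The bias bound implies
\cite[Theorem~3]{hhv}. The upper half of \eqref{eq:sharp} is
$\mathbb V\le\frac{\sigma^2}{n}\sum_{i\le k}\lambda_i/(\lambda_i-\op E)$, and it is
an equality when $C=\operatorname{diag}(1,0)$, $k=1$, and $\tilde\lambda_1<1$.
Theorem~2 of \cite{hhv} has the opposite sign in these denominators, and we do not
claim that statement.

\section{Comparison with other proofs}\label{sec:compare}

Our passage from $\op E$ to the risk follows the plan of \cite{hhv}. Writing the
variance as a sum of ratios, as Hucker and Wahl do \cite[Lemma~1]{hucker}, removes
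the need for von Neumann's trace inequality. The substantial difference is in how
$\op E$ is bounded.

\paragraph{Chaining and Gaussian comparison:}
Koltchinskii and Lounici \cite{kl} use chaining bounds for quadratic processes and
the majorizing measure theorem. Van Handel \cite{vh} bounds $\mathbb E\op E$ with
the Slepian--Fernique inequality, and a further concentration theorem supplies the
tail. Han \cite{han} uses the Gaussian min-max theorem. These tools yield more than
Theorem~\ref{thm:main} requires, such as Banach space versions in \cite{kl} and
optimal constants in \cite{han}.

\paragraph{Reduction to low dimension:}
Cohen, Nelson, and Woodruff \cite{cnw} obtain stable rank bounds for sketched
matrix products by cutting the spectrum into blocks. This route needs, as its input,
moment bounds for the operator norm of a random matrix of smaller dimension.

\paragraph{The PAC-Bayesian method:}
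Zhivotovskiy \cite[Theorem~1]{zhi} applies the variational formula for entropy to a
bilinear form. The exponential moment is finite only on a bounded range, so the
proof constructs truncated Gaussian posteriors and computes their relative entropy.
We change measure on an indicator function, for which Cauchy--Schwarz suffices and
no truncation is needed.

\paragraph{Moments along a Gaussian vector:}
Bahmani \cite[Theorem~3]{bahmani} estimates a moment of $g^\top Eg$ of order about
$r+t$. He treats general sums of positive semidefinite matrices, using
symmetrization and Lata\l a's moment inequality. For Gaussian data one could replace
those two tools by chi-square moments. The proof would still need high moments of
$g^\top Cg$, an anti-concentration estimate for indefinite quadratic forms (obtained
from a coupling and a lower bound on the Gaussian tail), and an optimization over
the scale of $g$. We record only whether the \emph{relative} error at $g$ exceeds
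$\delta$. As a result, the mean of $g^\top Cg$ replaces its high moments, and the
parallelogram law and Cauchy--Schwarz replace the other two steps.

\section{Discussion}

The Gaussian law of the features enters our proof only through the scalar tail bound
\eqref{eq:chi}. For any random symmetric matrix $E$, the same argument gives
\[
\Prob\big(\op E>5\delta\lambda_1\big)\le
36\,e^{r}\sup_{w\in\R^p}\Prob\big(|w^\top Ew|>\delta\,w^\top Cw\big).
\]
This has the form of a union bound over a net, with $36e^r$ in place of a
cardinality exponential in $p$. The risk bounds for PCA-OLS therefore carry over to
any centered design whose empirical second moments concentrate equally well in each
fixed direction. We have not tried to optimize the constant $80$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $g\sim\mathcal N(0,I_p)$ be independent of the data. Write $q(w)=w^\top Cw$.
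For $\delta>0$ and a symmetric $p\times p$ matrix $A$, the set of bad vectors is
\[
S(A)=\{w\in\R^p:\ |w^\top Aw|>\delta\,q(w)\}.
\]

\begin{lemma}\label{lem:three}
If $A$ is a fixed symmetric matrix with $\op A>5\delta\lambda_1$, then
$\Prob(g\in S(A))\ge e^{-r}/36$.
\end{lemma}

\begin{proof}
Write $S=S(A)$, $a(w)=w^\top Aw$, and $T=\tr(C)=r\lambda_1$. Let $v$ be an
eigenvector of $A$ for an eigenvalue of largest modulus, scaled so that
$\|v\|^2=r$. Then $|a(v)|>5\delta T$ and $q(v)\le T$.

Suppose none of $g-v$, $g$, $g+v$ lies in $S$. The parallelogram law, first for $a$
and then for $q$, gives
\begin{align*}
10\,\delta T<2|a(v)|&=|a(g+v)+a(g-v)-2a(g)|\\
&\le\delta\big(q(g+v)+q(g-v)+2q(g)\big)=\delta\big(2q(v)+4q(g)\big),
\end{align*}
so $q(g)>2T$. Since $\mathbb E\,q(g)=T$, this has probability at most $1/2$ by
Markov's inequality. Hence $\Prob(g+h\in S)\ge1/6$ for some $h\in\{-v,0,v\}$. Taking
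the ratio of the two Gaussian densities and applying Cauchy--Schwarz,
\[
\tfrac16\le\Prob(g+h\in S)
=\mathbb E\big[\mathbf 1_S(g)\,e^{h^\top g-\|h\|^2/2}\big]
\le\Prob(g\in S)^{1/2}\,e^{\|h\|^2/2}.
\]
Now square and use $\|h\|^2\le r$.
\end{proof}

\begin{lemma}\label{lem:cov}
For $0<\delta\le1$ we have
$\Prob(\op E>5\delta\lambda_1)\le72\,e^{\,r-n\delta^2/8}$.
\end{lemma}

\begin{proof}
For fixed $w$ we have $Xw\sim\mathcal N(0,q(w)I_n)$, so $w^\top Ew$ is distributed
as $q(w)(1-\chi_n^2/n)$. Therefore
\begin{equation}\label{eq:chi}
\Prob(w\in S(E))\le\Prob\big(|\chi_n^2-n|>n\delta\big)\le2e^{-n\delta^2/8}.
\end{equation}
The last step is the usual Chernoff bound at $\theta=\pm\delta/4$, since for
$|\theta|\le1/4$
\[
\log\mathbb E\,e^{\theta(\chi_n^2-n)}
=-n\theta-\frac n2\log(1-2\theta)
=n\sum_{j\ge2}\frac{(2\theta)^j}{2j}\le2n\theta^2 .
\]
We now estimate $\Prob(g\in S(E))$ in two ways. Conditioning on $X$ and using
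Lemma~\ref{lem:three} bounds it from below. Conditioning on $g$ and using
\eqref{eq:chi} bounds it from above. Thus
\[
\frac{e^{-r}}{36}\,\Prob\big(\op E>5\delta\lambda_1\big)
\le\Prob(g\in S(E))\le2e^{-n\delta^2/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta=M/(10\lambda_1)$. By \eqref{eq:M} and $r\ge1$, we have $\delta<1$ and
$n\delta^2/8\ge8\max\{r,t\}\ge r+t+6$. Since $72<e^6$, Lemma~\ref{lem:cov} shows
that $\op E\le M/2$ with probability greater than $1-e^{-t}$. On this event the
min-max formula for eigenvalues gives Weyl's inequality
\[
|\tilde\lambda_i-\lambda_i|\le\op E\le M/2\qquad(1\le i\le p).
\]
In particular $\tilde\lambda_k>0$, so \eqref{eq:decomp} holds.

\emph{Bias.} The vector $b=\Pi_\perp\beta$ lies in the span of
$\tilde u_{k+1},\dots,\tilde u_p$, and $\mathbb B=b^\top Cb$. So \eqref{eq:bias}
follows from
\[
\lambda_p\|b\|^2\le b^\top Cb=b^\top\tilde Cb+b^\top Eb
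\le(\tilde\lambda_{k+1}+M/2)\|b\|^2\le(\lambda_{k+1}+M)\|\beta\|^2 .
\]

\emph{Variance.} Each of the $k$ ratios in \eqref{eq:decomp} has its numerator in
$[\lambda_p,\lambda_1]$ and its denominator in $[\lambda_k-M,\lambda_1+M]$. This
gives \eqref{eq:var}.
\end{proof}

\section{Proof of Proposition \ref{prop:extra}}\label{app:extra}

\begin{proof}
The $i$-th ratio in \eqref{eq:decomp} equals
$1+\tilde u_i^\top E\tilde u_i/\tilde\lambda_i$, and
$\tilde\lambda_i\ge\lambda_i-\op E>0$ for $i\le k$. Summing gives \eqref{eq:sharp}.

Next, let $u_1,\dots,u_p$ be orthonormal eigenvectors of $C$ for
$\lambda_1,\dots,\lambda_p$. Then
$\mathbb E_\beta[\mathbb B]=\tr(C\Pi_\perp)=\sum_j\lambda_j\|\Pi_\perp u_j\|^2$.
The weights $\|\Pi_\perp u_j\|^2$ lie in $[0,1]$ and add up to $p-k$. So this sum is
at least the sum of the $p-k$ smallest eigenvalues.
\end{proof}

\end{document}
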